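# Transferring regret bounds from stochastic to adversarial loss-bandit games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the linear bandit game in which the loss vectors lie in a bounded convex set containing zero, for example a set of nonnegative vectors. Suppose that some algorithm has expected regret $Cn^{\beta}$, $1/2\le\beta<1$, whenever the loss vector is fixed and the feedback is noisy. Using it as a black box, we obtain for every fixed $\eta>0$ an algorithm whose regret against an adaptive environment is at most $C\,\mathrm{poly}(d,\ln(1/\delta))\,n^{\beta+\eta}$ with probability $1-\delta$, where $d$ is the dimension. The computational overhead is polynomial if one can project onto the loss set. So the best regret exponent of polynomial-time algorithms is the same in the stochastic and the adversarial game.

## 1 Introduction

Auer and Ottucsák [2] proved a high probability bandit bound without converting losses into gains. One of their reasons was the shortest path problem, where the conversion changes the game unless all paths have equal length. The conversion can also change the computational problem. A shortest simple path is easy to find for nonnegative losses, and NP-hard to find when gains are allowed. It is therefore natural to ask which games with losses only can be learned efficiently.

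Under full information, an offline solver is enough (Kalai and Vempala [14]). Under bandit feedback, expected regret of order $\sqrt n$ is attainable efficiently if linear functions *of either sign* can be minimized over the actions [11, 13]. Efficient high probability bounds are known for tractable convex bodies and for acyclic graphs [16, 21, 17].

For a solver that accepts only nonnegative vectors, the best general bound we know of is expected regret of order $n^{2/3}$ [15, 9, 10]. It needs a barycentric spanner of the actions [3] as an extra input. For simple paths in directed graphs such a spanner is NP-hard to compute, since it reveals which arcs lie on a simple path [6].

We show that the role of the offline problem is taken over by the *stochastic* bandit problem. Any algorithm for a fixed loss vector with noisy feedback gives an algorithm for adaptive environments, with a high probability bound and an arbitrarily small increase of the exponent (Theorem 1). No spanner, barrier or description of the action set is used. The common exponent is not determined by the offline problem: unless NP = RP, it takes infinitely many values among problems with exact polynomial-time solvers (Theorem 2).

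The closest earlier results are of two kinds. Foster *et al.* [8] relate adversarial and stochastic regret for convex model classes, with no bound on computation. Wei and Luo [19] reduce non-stationary problems to optimistic stochastic algorithms, with regret that grows with the amount of change. With nonlinear losses, access to an optimizer does not give efficient adversarial learning even under full information [12].

We use several known ideas. The forecasts below are a form of response-based approachability [4] and defensive forecasting [18], computed as an expected variational inequality [20]. Lemma 1 is the change of measure of bandit lower bounds (compare [7]), used here as a test. Determinant doubling is used as in [1]. The new part is the combination of this test with a weighted memory of past forecasts, which makes all but the last phase of the algorithm free of regret.

## 2 The model

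Let $X$ be a compact set of actions and $\mathcal L$ a compact convex set of loss vectors with $0\in\mathcal L$. Both lie in the Euclidean unit ball of $\mathbb R^d$, which can be arranged by scaling. The horizon $n\ge2$ is known. In round $t$,

1. the environment picks $\ell_t\in\mathcal L$, knowing everything that happened in earlier rounds;
2. the algorithm picks $x_t\in X$ and suffers the loss $\langle\ell_t,x_t\rangle$;
3. the algorithm observes $y_t\in[-2,2]$, whose conditional mean is $\langle\ell_t,x_t\rangle$.

Exact feedback is a special case. Put $f(L)=\min_{x\in X}\langle L,x\rangle$. This function is positively homogeneous, superadditive and 1-Lipschitz. The regret is

$$\mathrm{Reg}_n=\sum_{t=1}^n\langle\ell_t,x_t\rangle-f\Big(\sum_{t=1}^n\ell_t\Big).$$

In the *stochastic game*, $\ell_t=\ell$ for all $t$ and $y_t\in\{-2,2\}$. We assume access to an algorithm $\mathcal S$ for this game which, given any horizon $m$, satisfies

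$$\mathbb E\,\mathrm{Reg}_m\le Cm^\beta\qquad\text{for all }\ell\in\mathcal L,\tag{1}$$

with known $C\ge1$ and $1/2\le\beta<1$. A regret bound under sub-Gaussian noise implies such a bound.

We write $\Pi$ for the Euclidean projection onto $\mathcal L$, and $\|v\|_A^2=v^\top Av$.

## 3 The algorithm

The algorithm REHEARSE forecasts the loss vector and mostly plays a best response to its forecast. It simulates $\mathcal S$ on the accumulated forecast to find out which other actions it must observe.

**Rehearsals.** A *rehearsal* of length $m$ at $c\in\mathcal L$ is the sequence $N$ of actions played by $\mathcal S$ in a simulated stochastic game with loss vector $c$. Let $\bar x_N$ and $V_N$ be the averages of $x$ and $xx^\top$ over $N$.

Rehearsals give an offline solver. For $L\in n\mathcal L$, let $\mathrm{BEST}(L)$ be the best action for $L$ seen in $J$ rehearsals of length $\lceil(2Cn^2)^{1/(1-\beta)}\rceil$ at $L/n$. By (1) and Markov's inequality,

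$$\langle L,\mathrm{BEST}(L)\rangle\le f(L)+1/n$$

with probability at least $1-2^{-J}$. In that case we say that the call *succeeds*.

**Parameters.** Fix an integer $k\ge1$ and $0<\delta<1$. Let $D$ be the least positive integer with $2^D>(1+2n^2D)^{d+1}$, so that $D=O(d\ln(dn))$. Put

$$\omega=\lceil d+2+\ln(4n/\delta)\rceil,\qquad \rho=12\omega\sqrt n,\qquad Q=D^{2k},\qquad q=\frac1{80kDQ^2},$$

$$\lambda=\lceil n^{2^{-k}}\rceil,\qquad s_r=\lambda^{-2^{k-r}}\quad(0\le r\le k),\qquad J=\lceil\log_2(28n^3/\delta)\rceil,$$

$$m=\Big\lfloor\frac{qn^2}{(4\lambda\rho)^2}\Big\rfloor,\qquad R=\lceil9Cn\,m^{\beta-1}\rceil,\qquad\theta=10QR.$$

Note that $s_r^2=s_{r-1}$, $s_0\le1/n$ and $s_k=1/\lambda\le1/2$. If $m=0$, the algorithm repeats one action throughout. Otherwise $Q\le n$ and $R\ge9n/\sqrt m\ge\rho+2$.

**Exploration.** The algorithm keeps lists $\mathcal D_1,\dots,\mathcal D_k$ of rehearsals. Let

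$$H_r=I/n+\sum_{N\in\mathcal D_r}V_N.$$

The exploration measure $\mu$ gives mass $qs_r^2$ to each $N\in\mathcal D_r$, spread evenly over the actions of $N$. Its total mass $|\mu|$ is below 1 by Lemma 3. With $V=\int xx^\top d\mu$ and $M=V+I/n$ we have

$$M\succeq qs_r^2H_r\qquad(1\le r\le k).\tag{2}$$

For $b\in X$, let $\bar x(b)=(1-|\mu|)b+\int x\,d\mu$.

**Epochs and memory.** Time is divided into *phases*, and phases into *epochs*. The lists are constant during an epoch, and an epoch may contain no rounds. Within a phase, consecutive epochs are separated by a removal or an insertion at some level $r\in\{1,\dots,k\}$.

An *$r$-period* is a maximal sequence of consecutive epochs of a phase that are not separated by an event at a level $\le r$. Thus a 0-period is a phase, a $k$-period is an epoch, and $\mathcal D_r$ is constant during an $r$-period.

For epoch $i$, let $F_i$ be the sum of its forecasts so far, and $L_i$ the sum of its true loss vectors. Define

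$$g_i(x)=\langle F_i,x\rangle-f(F_i).$$

This function is affine, and nonnegative on the convex hull of $X$.

The epochs of the current phase have weights $a_i$. The current epoch has weight 1. For an earlier epoch, let $r$ be the largest level such that it lies in the current $r$-period. Its weight is $s_r/Q$ if $r\ge1$, and 0 if $r=0$. These weights are at most $1/(2Q)$, and no weight ever increases. Put

$$W=\sum_ia_iF_i,\qquad G(x)=\sum_ia_ig_i(x),\qquad p=\min_{x\in X}G(x)=f(W)-\sum_ia_if(F_i)\ge0.$$

A large $p$ means that no single action was good for all the remembered forecasts. This will pay for a new phase.

The algorithm is given in Figure 1. Values of $f$ are computed with BEST and are stored for finished epochs. If these calls succeed, then $g_i$, $G$ and $p$ are computed with error at most 1.

---

**Algorithm REHEARSE**

Start with empty lists. Every epoch starts with $z_0=0\in\mathbb R$ and $z=0\in\mathbb R^d$. Before each round, make the following *test*, in which $g$ refers to the current epoch.

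(1) If $p>\theta$, empty all lists and begin a new phase.

(2) Otherwise, if $s_r^2\,g(\bar x_N)>7Q\theta$ for some $r$ and $N\in\mathcal D_r$, empty $\mathcal D_r,\dots,\mathcal D_k$ (*removal at level $r$*).

(3) Otherwise, draw $J$ rehearsals of length $m$ at $W/n$. If one of them, $N$, has $G(\bar x_N)\le2\theta$ and $V_N\not\preceq H_r$ for some $r$, append it to $\mathcal D_r$ and empty $\mathcal D_{r+1},\dots,\mathcal D_k$ (*insertion at level $r$*).

If any of these events occurs, begin a new epoch and repeat the test. If none occurs, the test is *passed* and round $t$ is played as follows.

(4) Put $u_1=0$. For $j=1,\dots,n^2$ compute

$$b_j=\mathrm{BEST}(u_j),\qquad v_j=z_0\bar x(b_j)+VM^{-1}z,\qquad u_{j+1}=\Pi\big(u_j+v_j/(6n^2)\big).$$

(5) Draw $j$ uniformly from $\{1,\dots,n^2\}$. The forecast is $c_t=u_j$. With probability $|\mu|$ *explore*, drawing $x_t$ from $\mu/|\mu|$. Otherwise play $x_t=b_j$.

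(6) Add $y_t-\langle c_t,\bar x(b_j)\rangle$ to $z_0$. If the round was exploratory, add $(y_t-\langle c_t,x_t\rangle)x_t$ to $z$.

If more than $2nQ$ tests would be needed, repeat one action until the end.

---

*Figure 1: Algorithm REHEARSE*

**Theorem 1** *Assume (1). For every $k\ge1$, every $0<\delta<1$ and every adaptive environment, with probability at least $1-\delta$,*

$$\mathrm{Reg}_n\le10^5\,C\,\omega\,D^{5k}\,n^{\beta+2^{-k}}.$$

*The number of arithmetic operations, random draws, projections onto $\mathcal L$ and simulated rounds of $\mathcal S$ is polynomial in $d$, $n$, $C$ and $\ln(1/\delta)$. The degree depends only on $\beta$.*

*In particular, for $n\ge4$ and $k=\lceil\log_2\log_2n\rceil$, the bound is $Cn^\beta\ln(2/\delta)\,(d\ln(dn))^{O(k)}$.*

The proof rests on three lemmas, which are proved in the Appendix. The first says that if a forecast overestimates the optimal loss, then a rehearsal finds cheap actions on which the forecast is wrong.

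**Lemma 1** *Let $\varepsilon=Cm^{\beta-1}$, and let $c,\ell\in\mathcal L$ satisfy $f(\ell)<f(c)-9\varepsilon$. With probability at least $1/2$, a rehearsal $N$ of length $m$ at $c$ satisfies*

$$\langle c,\bar x_N\rangle\le f(c)+8\varepsilon\qquad\text{and}\qquad m\|\ell-c\|_{V_N}^2>1/4.$$

The second says that the forecasts are accurate on what is played.

**Lemma 2** *With probability at least $1-\delta/2$, after every round played by steps (4)–(6), the current epoch $i$ satisfies $|z_0|\le\rho$ and $\|L_i-F_i\|_M\le\rho$.*

The third says that the memory prevents endless changes of the lists.

**Lemma 3** *Every list has fewer than $D$ members. As long as all calls to BEST succeed, every phase has at most $Q$ epochs.*

**Proof of Theorem 1.** Suppose first that $m\ge1$.

At a test, put $U=\sum_ia_iL_i$. Both $U/n$ and $W/n$ belong to $\mathcal L$, because $\mathcal L$ is convex and contains zero. Call an execution of step (3) *unlucky* if $f(U)<f(W)-R$ but none of its rehearsals has the two properties of Lemma 1 for $c=W/n$ and $\ell=U/n$. This has conditional probability at most $2^{-J}$.

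There are at most $n^3+6nQ\le7n^3$ calls to BEST and executions of step (3) in total. So with probability at least $1-\delta/4$, all calls succeed and no execution is unlucky. By the Hoeffding–Azuma inequality, with probability at least $1-\delta/4$,

$$\sum_t\langle\ell_t,x_t\rangle\le\sum_ty_t+\rho.\tag{3}$$

We work on these two events and the event of Lemma 2.

Every phase contains a round, since $p=0$ until one is played. By Lemma 3, the limit of $2nQ$ tests is then never exceeded.

*A passed test gives a lower bound on the true losses.* We claim that at every passed test

$$f(U)\ge f(W)-R.\tag{4}$$

Suppose not. Then step (3) draws a rehearsal $N$ with $\langle W,\bar x_N\rangle\le f(W)+R$ and

$$\|U-W\|_{V_N}>\frac n{2\sqrt m}.\tag{5}$$

Step (1) did not apply, so $G(\bar x_N)\le p+R\le\theta+1+R$. The computed value of $G(\bar x_N)$ is therefore at most $2\theta$. As $N$ was not inserted, $V_N\preceq H_r$ for every $r$.

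If epoch $i$ lies in the current $r$-period, it used the current $H_r$. Then (2) and Lemma 2 give

$$\|L_i-F_i\|_{V_N}\le\frac\rho{s_r\sqrt q}.$$

Apply this to the current epoch with $r=k$, and to each earlier epoch of weight $s_r/Q$ with that $r$. There are at most $Q$ earlier epochs, so

$$\|U-W\|_{V_N}\le\frac{(\lambda+1)\rho}{\sqrt q}\le\frac{2\lambda\rho}{\sqrt q}\le\frac n{2\sqrt m}.$$

This contradicts (5) and proves (4).

*The loss of an epoch.* Consider a nonempty epoch $i$ at its end, and let $Y_i$ be the sum of its observations. Write $b^{(t)}$ for the action $b_j$ selected in round $t$. By superadditivity,

$$\sum_t\langle c_t,b^{(t)}\rangle\le\sum_tf(c_t)+1\le f(F_i)+1.$$

Since $z_0\le\rho$, it follows that

$$Y_i\le f(F_i)+\int g_i\,d\mu+\rho+1.$$

The test before the last round of the epoch was passed, and one round changes $g_i$ by at most 2. Hence $s_r^2g_i(\bar x_N)\le7Q\theta+3\le8Q\theta$ for all $N\in\mathcal D_r$. This gives $\int g_i\,d\mu\le kDq\cdot8Q\theta=R$, and so

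$$Y_i\le f(F_i)+2R.\tag{6}$$

*The regret of a phase.* Fix $x^*\in X$. Number the nonempty epochs of a phase $1,\dots,h$, where $h\le Q$. Using their final sums, put

$$A_i=\langle L_i,x^*\rangle-f(F_i).$$

Let $p_j$ and $a_{ji}$ be the values of $p$ and $a_i$ at the test just before the last round of epoch $j$. At that test, (4) gives $\langle U,x^*\rangle\ge f(W)-R$. The last round changes $A_j$ by at most 2. Therefore

$$A_j+\sum_{i<j}a_{ji}A_i\ge p_j-2R.\tag{7}$$

Define $w_h,\dots,w_1$, in this order, by $w_i=1-\sum_{j>i}a_{ji}w_j$. Since $0\le a_{ji}\le1/(2Q)$, every $w_i$ lies in $[1/2,1]$. Multiply (7) by $w_j$ and sum over $j$. Each $A_i$ receives coefficient exactly 1, so

$$\sum_iA_i\ge p_h/2-2QR.$$

Together with (6), this yields

$$\sum_{i=1}^h\big(Y_i-\langle L_i,x^*\rangle\big)\le4QR-p_h/2.\tag{8}$$

Suppose that the phase is ended by step (1), so that $p>\theta-1$ at that moment. A round increases $p$ by at most 2. Starting a new epoch cannot increase $p$, because the weights do not increase and each $g_i$ is nonnegative. Hence $p_h>\theta-3\ge8QR$, and the right side of (8) is at most zero.

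Only the last phase can therefore contribute a positive amount. Summing (8) over the phases and using (3) gives

$$\mathrm{Reg}_n\le4QR+\rho\le5QR.$$

It remains to substitute the parameters. We have $1\le n/m\le4608\lambda^2\omega^2/q$ and $q^{-1/2}\le9Q\sqrt{kD}$. Since $1-\beta\le1/2$,

$$R\le10Cn^\beta\sqrt{n/m}\le6120\,Cn^\beta\lambda\omega Q\sqrt{kD}.$$

The stated bound follows from $\lambda\le2n^{2^{-k}}$ and $\sqrt{kD}\le D^k$.

If $m=0$, then $\sqrt n<48\lambda\omega/\sqrt q$, and the trivial bound $2n$ is already smaller than the stated one. The operation count follows from Figure 1 and $Q\le n$. $\square$

To state the consequence for efficient learning, call a *problem* a family of encoded instances $(X,\mathcal L)$, where $\mathcal L$ is a polytope given by rational inequalities and $d$ is at most the size of the encoding.

Its *stochastic exponent* is the infimum of those $\beta\in[1/2,1]$ for which some algorithm has expected regret $\mathrm{poly}(\text{size})\,n^\beta$ in the stochastic game and runs in time $\mathrm{poly}(\text{size},n)$. Its *adversarial exponent* is defined in the same way for the general game of Section 2. There the bound must hold with probability $1-\delta$, and both polynomials may also depend on $\ln(1/\delta)$.

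**Corollary 1** *The stochastic and adversarial exponents of every problem are equal.*

**Proof.** An adversarial algorithm run with $\delta=1/n$ gives one inequality. Theorem 1 with a large fixed $k$ gives the other.

For the running time, projection onto a polytope takes polynomial time. The numbers keep polynomial length: each update is piecewise affine in the current forecasts and residuals, with coefficients of polynomial length. Rounding the observations without bias, and sampling to finite precision, affect only the constants. $\square$

Corollary 1 applies, for example, to simple source-to-sink paths in any family of directed graphs, with bounded nonnegative arc losses and feedback on the total loss of the path. The next result shows that it cannot be obtained by passing through the offline problem.

**Theorem 2** *Assume NP $\ne$ RP. For every integer $\gamma\ge3$ there is a problem with nonnegative actions and losses, and with an exact polynomial-time offline solver, whose two exponents equal $(\gamma+2)/(2\gamma+2)$.*

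Three questions remain open here. Theorem 1 does not attain $n^\beta$ itself with a polynomial factor in $d$, because that factor has degree $O(k)$. It concerns regret against the exact optimum, and not the approximate regret of [15]. It also does not determine the common exponent for simple paths in arbitrary directed graphs.

## 4 Appendix

### 4.1 Proof of Lemma 1

Let $\mathbb P_c$ and $\mathbb P_\ell$ be the laws of the stochastic game under the two loss vectors. For an action $x$, the probabilities of observing 2 lie in $[1/4,3/4]$ and differ by $|\langle\ell-c,x\rangle|/4$. The relative entropy of one observation is therefore at most $\langle\ell-c,x\rangle^2/3$.

Cut the game just before the feedback for the first action that takes $\sum_t\langle\ell-c,x_t\rangle^2$ above $1/4$. By the chain rule, the two laws of the cut history have relative entropy at most $1/12$. By Pinsker's inequality (see [5]),

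$$|\mathbb P_c(E)-\mathbb P_\ell(E)|\le1/4\tag{9}$$

for every event $E$ determined by the cut history.

The event $E=\{m\|\ell-c\|_{V_N}^2\le1/4\}$ is of this kind. On $E$, the Cauchy–Schwarz inequality and $\varepsilon\ge m^{-1/2}$ give

$$\langle\ell,\bar x_N\rangle\ge\langle c,\bar x_N\rangle-\frac1{2\sqrt m}\ge f(c)-\varepsilon>f(\ell)+8\varepsilon.$$

By (1) and Markov's inequality, $\mathbb P_\ell(E)\le1/8$. Hence $\mathbb P_c(E)\le3/8$ by (9). Markov's inequality also gives

$$\mathbb P_c\big(\langle c,\bar x_N\rangle>f(c)+8\varepsilon\big)\le1/8.$$

With probability at least $1/2$, neither event occurs. $\square$

### 4.2 Proof of Lemma 2

We begin with a concentration bound. Put $B=5\sqrt n$. Consider a Euclidean vector $\xi$, initially zero, which may be reset to zero before any round. In each round it receives an increment $\Delta$ with

$$\|\Delta\|\le B,\qquad\mathbb E_t\|\Delta\|^2\le9(d+1),\qquad\mathbb E_t\langle\xi,\Delta\rangle\le6,\tag{10}$$

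where $\mathbb E_t$ conditions on the past and on $\ell_t$.

Let $\psi(\xi)=\sqrt{1+\|\xi\|^2/B^2}$ and $\zeta=\psi(\xi+\Delta)-\psi(\xi)$. Then $|\zeta|\le\|\Delta\|/B\le1$. By concavity of the square root,

$$\zeta\le\frac{2\langle\xi,\Delta\rangle+\|\Delta\|^2}{2B^2\psi(\xi)}.$$

Using $e^\zeta\le1+\zeta+\zeta^2$, we get

$$\mathbb E_te^\zeta\le1+\frac{6+13.5(d+1)}{25n}\le e^{(d+1)/n}.$$

A reset does not increase $\psi$, so $\mathbb Ee^{\psi(\xi)}\le e^{d+2}$ after each round. Markov's inequality and a union bound show that, with probability at least $1-\delta/4$, we have $\|\xi\|\le B\omega$ after every round.

We apply this twice, resetting at the start of each epoch.

First take $\xi=(z_0,M^{-1/2}z)$. Since $M\succeq I/n$, the increment has squared norm at most $9+9n\le B^2$. Its second moment is at most $9+9\,\mathrm{tr}(M^{-1}V)\le9(d+1)$.

Given the outcome of step (4) and the index $j$, the increments of $z_0$ and $z$ have means $\langle\ell_t-u_j,\bar x(b_j)\rangle$ and $V(\ell_t-u_j)$. So the conditional mean of $\langle\xi,\Delta\rangle$ is $\langle\ell_t-u_j,v_j\rangle$.

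We have $\|v_j\|\le|z_0|+\|z\|\le6n$. With the step size $\sigma=1/(6n^2)$, projection gives

$$\|u_{j+1}-\ell_t\|^2\le\|u_j-\ell_t\|^2-2\sigma\langle\ell_t-u_j,v_j\rangle+36n^2\sigma^2.$$

Summing over $j$, we obtain

$$\frac1{n^2}\sum_{j=1}^{n^2}\langle\ell_t-u_j,v_j\rangle\le\frac1{2\sigma n^2}+18n^2\sigma=6.$$

Thus (10) holds, whether or not the calls to BEST succeed.

Next take $\xi=M^{-1/2}\big(z-V(L_i-F_i)\big)$ for the current epoch $i$. Its increments have conditional mean zero, norm at most $3\sqrt n+2\le B$, and second moment at most $9d$. So (10) holds again.

With probability at least $1-\delta/2$, both bounds hold throughout. Then $|z_0|\le B\omega\le\rho$. Since $M=V+I/n$,

$$\|L_i-F_i\|_M\le\|V(L_i-F_i)\|_{M^{-1}}+\frac1n\|L_i-F_i\|_{M^{-1}}\le2B\omega+2\sqrt n\le\rho.\qquad\square$$

### 4.3 Proof of Lemma 3

Consider positive semidefinite matrices $P_1,P_2,\dots$ of order at most $d+1$ and norm at most $2n^2$, such that

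$$P_e\not\preceq I+\sum_{e'<e}P_{e'}\qquad\text{for every }e.\tag{11}$$

Adding $P_e$ to the matrix on the right at least doubles its determinant. If there were $D$ such matrices, we would have $2^D\le(1+2n^2D)^{d+1}$, contrary to the choice of $D$. So there are fewer than $D$.

The matrices $nV_N$ of a list satisfy (11) by the insertion rule. This proves the first claim.

Now fix an $(r-1)$-period. We show that it contains fewer than $D$ removals at level $r$. For $r=1$ there are none, since $s_1^2g\le2$.

Let $r\ge2$. Suppose that the removals at level $r$ end the epochs $i_1<i_2<\cdots$, and that the $e$-th is caused by the rehearsal $N_e$. Put $\tau=3Q\theta/s_r^2$. The removal rule gives

$$g_{i_e}(\bar x_{N_e})>2\tau.\tag{12}$$

The list $\mathcal D_r$ is empty at the start of the period and after each removal. Hence $N_e$ was inserted during the period and after the previous removal. At that moment, the epochs $i_1,\dots,i_{e-1}$ were finished and had weights at least $s_{r-1}/Q=s_r^2/Q$. Moreover, $G(\bar x_{N_e})\le2\theta+1\le3\theta$. All terms of $G$ are nonnegative, so

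$$\sum_{e'<e}g_{i_{e'}}(\bar x_{N_e})\le\tau.\tag{13}$$

In $\mathbb R^{d+1}$, put $h_e=(F_{i_e},-f(F_{i_e}))$ and $o_e=(\bar x_{N_e},1)$. Then $\|h_e\|^2\le2n^2$ and $\langle h_{e'},o_e\rangle=g_{i_{e'}}(\bar x_{N_e})\ge0$. By (12) and (13),

$$o_e^\top\Big(I+\sum_{e'<e}h_{e'}h_{e'}^\top\Big)o_e\le2+\tau^2<4\tau^2<o_e^\top h_eh_e^\top o_e.$$

The matrices $h_eh_e^\top$ therefore satisfy (11), and there are fewer than $D$ removals.

These removals split the period into at most $D$ stretches. Each stretch has fewer than $D$ insertions at level $r$. So an $(r-1)$-period contains at most $D^2$ $r$-periods, and a phase contains at most $D^{2k}=Q$ epochs. $\square$

### 4.4 Proof of Theorem 2

An instance is a Boolean formula in $v$ variables. The $d=2v+1$ coordinates are $0$ and the pairs $(j,b)$ with $1\le j\le v$ and $b\in\{0,1\}$.

Let $X_0$ consist of the *pair vectors* $e_{j0}+e_{j1}$, and of the vectors $\sum_je_{j\sigma_j}$ for the satisfying assignments $\sigma$. With $\alpha=1/(v+4)$, put

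$$X=\{\alpha(x+se_i+s^\gamma e_0):x\in X_0,\ i\text{ any coordinate},\ 0\le s\le1\},$$

$$\mathcal L=\Big\{\ell\ge0:\sum_i\ell_i\le1\Big\}.$$

Write $\beta=(\gamma+2)/(2\gamma+2)$. By Corollary 1, it suffices to find the stochastic exponent.

*The offline problem.* For nonnegative losses we may take $s=0$. Let $\sigma^0$ choose a cheaper coordinate in each pair. An assignment that differs from $\sigma^0$ in two places costs at least the average of the two corresponding pair vectors. So it suffices to examine the pair vectors and the assignments within Hamming distance 1 of $\sigma^0$.

*Upper bound.* Let $s=1/\lceil n^{1/(2\gamma+2)}\rceil$, and play in blocks of $d+1$ rounds. In each block, choose $x\in X_0$ optimal for the positive part of the current estimate of $\ell$. Play $\alpha x$, and then $\alpha(x+se_i+s^\gamma e_0)$ for every $i$.

The differences of the observations have means $\alpha s(\ell_i+s^{\gamma-1}\ell_0)$. They yield an unbiased estimate of $\ell$ with entries of size $O(d/s)$. After $j$ blocks, the average of these estimates has expected error at most $\mathrm{poly}(d)/(s\sqrt j)$. The expected regret is thus at most

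$$\mathrm{poly}(d)\big(ns^\gamma+\sqrt n/s\big)=\mathrm{poly}(d)\,n^\beta.$$

*Lower bound.* Suppose that a polynomial-time algorithm has expected regret at most $Cn^{\beta'}$, where $\beta'<\beta$ and $C$ is polynomial in the size of the formula. Take $n$ to be a sufficiently large polynomial in that size, and take a rational $\varepsilon\in[n^{\beta-1},2n^{\beta-1}]$.

Simulate the algorithm with $c_0=1/2$ and $c_{jb}=\varepsilon/2$. Accept if it plays an action that is not built on a pair vector. This can be checked in polynomial time, and it never happens for an unsatisfiable formula.

Now let $\sigma$ be a satisfying assignment. Define $\ell_0=1/2$, $\ell_{j\sigma_j}=0$ and $\ell_{j,1-\sigma_j}=\varepsilon$. Then $c,\ell\in\mathcal L$ and $f(\ell)=0$. Under $\ell$, with probability at least $7/8$, the total loss is at most $8Cn^{\beta'}<\alpha\varepsilon n$.

On this event an accepting action is played, because every action built on a pair vector costs at least $\alpha\varepsilon$. Let $s_t$ be the values of $s$ in the rounds before the first accepting action. They satisfy $\sum_ts_t^\gamma\le16Cn^{\beta'}/\alpha$. The vectors $c$ and $\ell$ agree on pair vectors and on $e_0$. By Hölder's inequality, over these rounds,

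$$\sum_t\langle\ell-c,x_t\rangle^2\le\varepsilon^2\sum_ts_t^2\le\varepsilon^2n^{1-2/\gamma}\big(16Cn^{\beta'}/\alpha\big)^{2/\gamma}\le4(16C/\alpha)^{2/\gamma}\,n^{-2(\beta-\beta')/\gamma}\le\frac14.$$

So the first accepting action belongs to the cut history of Section 4.1. By (9), the simulation under $c$ accepts with probability at least $5/8$. This puts satisfiability in RP, contrary to the assumption. $\square$
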